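\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Multiclass networks in random environment]
{Large closed multiclass client/server networks in random
environment: product form or arbitrary limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60K25, 60K37, 60F17, 90B15}
\keywords{Closed queueing network; Random environment; Processor
sharing; Bottleneck; Averaging; Metastability}

\begin{abstract}
The paper deals with closed multiclass networks made of one
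infinite-server station and $k\ge2$ processor-sharing client
stations. Routing is fixed. The speeds of the stations are bounded
above and away from zero, and are driven by a stationary ergodic
environment, for instance a semi-Markov one. In each frozen state of
the environment the network has product form. We prove the following
alternative. If all speeds are proportional, then every
large-population limit of the stationary law of the normalized
queue-lengths is log-concave. In every other environment, however
weak its fluctuations, every probability law on the simplex is such a
limit for a suitable sequence of networks, whose number of classes
may grow. In these environments, moreover, the queue-lengths of a
suitable network follow any prescribed Lipschitz differential
equation inside the simplex, on a slow time scale and with any
required accuracy. If only the server station is modulated,
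exponential service requirements suffice. In a periodic environment
with non-proportional speeds, there is a network with two classes and
two client stations in which the initial condition decides which
station holds most of the units, for a time exponential in the
population.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

We study closed networks in which $N$ units circulate between a
server station and $k$ client stations. The server station has
infinitely many servers, and each client station shares its capacity
equally among the units present. The units belong to several classes,
which differ in their routing probabilities and service requirements.
An external environment changes the speeds of the stations.

With constant speeds, this is a product-form network \cite{BCMP}, and
its behavior for large $N$ is well understood. The stationary law was
analyzed by Pittel \cite{Pittel}, McKenna and Mitra \cite{MM}, and
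Berger, Bregman and Kogan \cite{BBK}. Non-stationary limits of
client/server networks were found by Kogan and Liptser \cite{KL} and,
for autonomous service, by Abramov \cite{A2000}, \cite{A2004}.
Anselmi, D'Auria and Walton \cite{ADW} proved that the fluid model of
a closed multiclass processor-sharing network approaches the set of
minimizers of a convex function. Thus the bottlenecks of a
product-form network are found by convex optimization.

Abramov \cite{A2006} placed the single-class client/server network in
a semi-Markov environment. He described the normalized queue-lengths
by applying the constant-parameter theory between consecutive changes
of the environment, with a view to the performance analysis of
networks whose stations deteriorate and are repaired. For several
classes it is still true that the network has product form between
the changes. The question is how much of the classical picture
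survives over many changes.

The aim of this paper is to answer that question for every stationary
ergodic environment with speeds bounded above and away from zero. Call
the environment \emph{synchronous} if the speeds of all stations stay
proportional, so that it only changes the clock. Fix $k\ge2$.

\smallskip
$\bullet$ In a synchronous environment, every limit of the stationary
law of the normalized queue-lengths is log-concave. In any other
environment, \emph{every} probability law on the simplex is the limit
for some sequence of networks (Theorem \ref{thmA}).

\smallskip
$\bullet$ In any non-synchronous environment, every Lipschitz
differential equation inside the simplex is followed, with any given
accuracy and on a slow time scale, by the queue-lengths of some
network (Theorem \ref{thmB}).

\smallskip
The environment is given in advance and may be arbitrarily close to
a constant. We choose only the classes and their populations. The
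number of classes depends on the target and on the accuracy. There
are no priorities, no blocking and no state-dependent routing. If, as
in \cite{A2006}, the client stations are not modulated, each class
can be taken to have an exponential requirement at each station.

Some earlier results are related to ours. Several stable points occur
in the loss networks of Antunes, Fricker, Robert and Tibi
\cite{AFRT}, and oscillations occur in the priority networks of
Rybko, Shlosman and Vladimirov \cite{RSV}. In both works the number
of nodes tends to infinity. Krenzler, Daduna and Otten \cite{KDO}
retain product form in a random environment by adapting the routing
to it. The idea of showing that a class of models contains arbitrary
dynamics goes back to Smale's work on competing species \cite{Smale}.
For chemical reaction networks, where the reactions can be designed
freely, arbitrary stationary laws are approximated in \cite{COAW} and
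arbitrary dynamics in \cite{DQOP}. Raz, Suba\c{s}\i\ and Jarzynski
\cite{RSJ} imitate non-reversible steady states of a finite chain by
a specially designed periodic driving. We know of no earlier result
of this kind for product-form queueing networks.

Section \ref{Motivation} describes the practical question and the
mechanism, and Section \ref{Definitions} contains the definitions. In
Section \ref{Queue} the transient and stationary queue-lengths of
nearly balanced networks are expressed through one vector field.
Section \ref{Synchronous} treats synchronous environments. The main
theorems are proved in Section \ref{Main} and applied to long time
intervals in Section \ref{Application}. Section \ref{Example} gives
an example with two classes, and Section \ref{Conclusion} discusses
the scope of the results.

\section{Motivation}\label{Motivation}

Suppose that a network is regarded as being at risk when some client
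station holds more than a given share of the units. One would like to
know which station is exposed, how often, and whether a single
intervention that moves the backlog has a lasting effect. The usual
approximations either replace the speeds by their means or treat each
state of the environment as permanent. Both lead to product-form
networks. Our results show that the true network can have features
that none of these has, such as many separated stable regimes or a
backlog that travels from station to station.

The mechanism is as follows. A unit that makes short requests passes
through the stations many times before the environment changes, so it
advances at a harmonic mean of the current speeds. A unit that makes
long requests feels only the mean speeds. These are the
quasi-stationary and fluid regimes of processor sharing with variable
capacity \cite{DPR}. The gap between them is positive unless the
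speeds are proportional, and it depends on the queue-lengths at the
stations where the short requests are made. By mixing short and long
requests, a class can therefore be made sensitive to one queue while
bringing extra work to another. A similar mismatch between what a
flow senses and what it loads produces multiple equilibria in
congestion control \cite{TWLC}. We show that sums of such effects
approximate every vector field.

\section{Definition of the network and classification of
environments}\label{Definitions}

\subsection{Environments}
The server station has number $0$, and the client stations have
numbers $1,\ldots,k$. Throughout, $k\ge2$.

\begin{defn}
An \emph{environment} is a stationary ergodic process
$(s_0(t),\ldots,s_k(t))$, $t\in\R$, with right-continuous paths and
with $0<s_*\le s_j(t)\le s^*<\infty$ for some constants $s_*,s^*$. We
normalize it by $\E s_j=1$. It is \emph{synchronous} if
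$s_0=s_1=\cdots=s_k$ almost surely.
\end{defn}

The normalization is no restriction, because constant factors can be
absorbed into the rates introduced below. The main example is
$s_j(t)=s_j(\mathcal E(t))$, where $\mathcal E$ is a stationary
irreducible semi-Markov process. We call the environment
\emph{Markov} if $\mathcal E$ is a finite irreducible Markov chain.
We call it \emph{periodic} if it is a periodic function with uniformly
distributed phase. A path of the environment is denoted by $\omega$,
its shift by $\tau_t\omega$, and conditional probability given
$\omega$ by $\PP_\omega$.

\subsection{Networks}
A \emph{class} is a finite list of request types. Type $i$ belongs to
class $r(i)$, is addressed to client station $j(i)$, and has two
parameters $\lambda_i,\mu_i>0$. A class is \emph{exponential} if it
has at most one type for each station. A \emph{network} is a finite
list of classes, repetitions being allowed, with populations $N_r$
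adding up to $N$.

Let $X_i$ be the number of requests of type $i$ in progress, and put
\[
Y_r=N_r-\sum_{r(i)=r}X_i,\qquad Q_0=\sum_rY_r,\qquad
Q_j=\sum_{j(i)=j}X_i\quad(j\ge1).
\]
Given $\omega$, the vector $X$ is a Markov chain with transitions
\begin{equation}\label{rates}
\begin{aligned}
X_i&\to X_i+1&&\text{at rate }\ s_0(t)\lambda_iY_{r(i)},\\
X_i&\to X_i-1&&\text{at rate }\ Ns_{j(i)}(t)\mu_iX_i/Q_{j(i)},
\end{aligned}
\end{equation}
where $0/0=0$. With one exponential class and $s_1=\cdots=s_k=1$,
this is the network of \cite{A2006} with Poisson service instants and
fixed routing. The \emph{load vector} $a_r\in\R^k$ of class $r$ has
coordinates
\[
a_{rj}=\sum_{r(i)=r,\ j(i)=j}\lambda_i/\mu_i.
\]
The class is \emph{balanced} if $a_{r1}=\cdots=a_{rk}>0$.

Let $\Sigma=\{z\in\R_+^k:\sum z_j=1\}$, with relative interior
$\Sigma^\circ$. Let $V=\{w\in\R^k:\sum w_j=0\}$, and let $\Pi$ be the
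orthogonal projection onto $V$. We write $\one=(1,\ldots,1)$,
$Q=(Q_1,\ldots,Q_k)$, $s=(s_1,\ldots,s_k)$ and
\[
\widehat Q=\frac{Q}{N}+\frac{Q_0}{kN}\one\in\Sigma.
\]
In the networks that we construct, $Q_0/N$ is small after an initial
period, and then $\widehat Q$ is close to $Q/N$.

We shall use the following standard facts.

\begin{lem}\label{chain}
Consider a Markov chain on a finite strongly connected directed
graph, in which the rate of each arc is a coefficient times one of
the speeds $s_j(t)$. Let the vector of coefficients range over a
compact set of positive vectors.

\emph{(i)} The chain has a unique stationary regime, obtained by
starting it at time $-\infty$.

\emph{(ii)} Its law at time $t$ given $\omega$, from a fixed initial
law or in the stationary regime, is Lipschitz in the coefficients,
uniformly in $t$ and $\omega$.

\emph{(iii)} For every $j$ and every state $x$, the average
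$W^{-1}\int_0^Ws_j(t)\PP_\omega\{X(t)=x\}\dd t$ tends to its
stationary expectation as $W\to\infty$. The supremum of the error over
initial laws and coefficients tends to zero in $L^1(\PP)$.
\end{lem}

\begin{proof}
All transition probabilities over a unit of time are bounded below,
uniformly in $\omega$ and the coefficients. Hence the forward equation
contracts vectors of sum zero at a uniform exponential rate. This
gives (i), and (ii) follows by variation of constants. For fixed
coefficients, (iii) follows from the contraction and the ergodic
theorem applied to the stationary regime. Uniformity follows from (ii)
by taking a finite net of coefficients.
\end{proof}

In particular, every network has a unique stationary regime.

\section{Queue-length processes in the client stations of nearly
balanced networks}\label{Queue}

\subsection{The field of a class}
Suppose that the normalized queue-lengths are held at
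$z\in\Sigma^\circ$. The law of one unit of class $r$, given $\omega$,
then satisfies
\begin{equation}\label{tag}
\dot x_i=s_0\lambda_iy-s_{j(i)}\mu_i\frac{x_i}{z_{j(i)}}
\quad(r(i)=r),\qquad y=1-\sum_{r(i)=r}x_i.
\end{equation}
Using the stationary solution, define the \emph{response} and the
\emph{field} of the class by
\[
\theta_r(z)=\E[s_0y]\in[0,1],\qquad G_r(z)=\theta_r(z)\,\Pi a_r.
\]
By Lemma \ref{chain}, the response is jointly continuous in $z$ and
the parameters of the class. Taking expectations in \eqref{tag} gives
\begin{equation}\label{load}
\sum_{r(i)=r,\ j(i)=j}\E[s_jx_i]/z_j=a_{rj}\theta_r(z).
\end{equation}

In the rest of this section, classes $1,\ldots,R$ are arbitrary and
fixed. We add a \emph{batch class}, numbered $0$, which contains most
of the units. It has one type for each station $j$, with parameters
\[
\lambda=p_j,\qquad\mu=\delta,
\]
where $p$ is a positive probability vector and $\delta>0$ is small.
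The number of batch units at station $j$ is denoted by $B_j$.

\subsection{Transient behavior}
Fix $v\in V$. For small $\eps>0$, give each of the classes
$1,\ldots,R$ exactly $\lfloor\eps N\rfloor$ units, and put
\begin{equation}\label{slow}
p=\frac{\one+\eps v}{k},\qquad
q(t)=\widehat Q\Big(\frac{t}{\eps\delta}\Big),\qquad
G=v+\sum_{r=1}^RG_r.
\end{equation}
The next statement is an averaging principle whose error bound is
uniform in $\delta$.

\begin{prop}\label{transient}
Let $K\subset\Sigma^\circ$ be compact and $T,\eta>0$. For every
sufficiently small $\eps$ there are positive constants
$c,\delta_0,N_*,t_0$ and sets $\Omega_\delta$ of environment paths
with the following properties. Let $\delta\le\delta_0$ and $N\ge N_*$,
and let the initial state be arbitrary.

\emph{(i)} If $\omega\in\Omega_\delta$, then with
$\PP_\omega$-probability at least $1-e^{-cN}$,
\begin{equation}\label{avg}
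\Big|q(t_2)-q(t_1)-\int_{t_1}^{t_2}G(q(t))\dd t\Big|\le\eta
\end{equation}
for all $0\le t_1\le t_2\le T$ such that $q$ stays in $K$ on
$[t_1,t_2)$.

\emph{(ii)} $\PP_\omega\{Q_0(t)>\eta N\}\le e^{-cN}$ for all $\omega$
and $t\ge t_0$.

\emph{(iii)} The probability $\beta(\delta)=1-\PP(\Omega_\delta)$
tends to zero as $\delta\to0$. It is zero for a periodic environment
and at most $e^{-c/\delta}$ for a Markov environment.
\end{prop}

\begin{proof}
We shall choose first a window length $W$, then $\eps$, and then
$\delta_0\le\eps$ and $N_*\ge\eps^{-2}$. Constants $C$ do not depend
on $W,\eps,\delta,N$. Constants $C_W$ may depend on $W$, and constants
$c>0$ on $W$ and $\eps$. Put $L=T/(\eps\delta)$.

Let $M_i$ be the martingale part of $X_i/N$ under $\PP_\omega$. Each
counting process in \eqref{rates} can be written as a unit Poisson
process $\mathcal P$ evaluated at its compensator. For fixed $A,b>0$
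and large $N$,
\begin{equation}\label{poisson}
\PP\Big\{\sup_{u\le AN}|\mathcal P(u)-u|>bN\Big\}\le e^{-c(A,b)N}.
\end{equation}

\emph{Step 1: the slow variable.} Put $\Pi_pw=w-p\sum_jw_j$ and
\[
Z=\frac{B+pY_0}{N}=\frac{\Pi_pB+pN_0}{N},\qquad
\ell_j=\frac{s_j}{\eps}\Big(1-\frac{B_j}{Q_j}\Big).
\]
Then $|Z-\widehat Q|\le C\eps$ and $|\ell|\le C/\eps$. The drift of
$B/N$ is $s_0pY_0/N-\delta(s-\eps\ell)$. Since $\Pi_pp=0$ and
$\Pi_p\one=-\eps v$, we obtain
\begin{equation}\label{semi}
Z(t)=Z(0)+\eps\delta\int_0^t(v+\Pi_p\ell)\dd u
-\delta\int_0^t\Pi_p(s-\one)\dd u+M(t),
\end{equation}
where $M$ is $\Pi_p$ applied to the martingale part of $B/N$.

On $[0,L]$ the compensators of batch completions are at most
$s^*NT/\eps$, and batch submissions exceed batch completions by at
most $N$. Apply \eqref{poisson} to the $2k$ Poisson processes of the
batch class, with $b=\eps$ and with $A$ a large multiple of $1/\eps$.
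Outside the exceptional events, the number of submissions is less
than $AN/2$, so their compensators cannot reach $AN$. Therefore
\begin{equation}\label{mart}
\PP_\omega\Big\{\sup_{t\le L}|M(t)|>C\eps\Big\}\le e^{-cN}.
\end{equation}

\emph{Step 2: one window.} Define $t_0$ by $e^{-s_*t_0}=\eps$. Call
$t\ge t_0$ \emph{regular} if every $M_i$ oscillates by at most
$\eps^2$ on $[t-t_0,t+W]$. All rates are at most $CN$. By
\eqref{poisson}, a given $t\ge t_0$ is irregular with probability at
most $e^{-cN}$.

Let $t$ be regular and $u\in[t,t+W]$. The drift of $Y_0/N$ is
$-s_0Y_0/N+O(\delta)$. Variation of constants from time $t-t_0$, with
an integration by parts in the martingale term, gives
$Y_0(u)/N\le\eps+C\delta+C\eps^2$. Hence $Q_0(u)\le C\eps N$, which
proves (ii). By \eqref{semi}, also $|Z(u)-Z(t)|\le C_W\eps$.

Suppose in addition that $z=\widehat Q(t)\in K$. For small $\eps$ we
get $|N/Q_j(u)-1/z_j|\le C_W\eps$. Thus, for $r\ge1$, the proportions
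$X_i/N_r$ satisfy the integrated form of \eqref{tag} on $[t,t+W]$ with
error at most $C_W\eps$. By Gronwall's inequality they are within
$C_W\eps$ of the solution with the same initial value.

Put $\bar\ell(z)=\sum_{r\ge1}\theta_r(z)a_r$ and
\[
\phi_W(\omega)=\sup\ \max_j\Big|\frac1W\int_0^W\frac{s_j(u)}{z_j}
\sum_{r(i)\ge1,\ j(i)=j}x_i(u)\dd u-\bar\ell_j(z)\Big|.
\]
The supremum is over $z\in K$ and over all initial laws for
\eqref{tag}. The function $\phi_W$ is bounded and depends only on the
environment in $[0,W]$. By \eqref{load} and Lemma \ref{chain},
$\E\phi_W\to0$. We have shown that, for regular $t$ with
$\widehat Q(t)\in K$,
\begin{equation}\label{window}
\Big|\frac1W\int_t^{t+W}\ell\dd u-\bar\ell(\widehat Q(t))\Big|
\le C\phi_W(\tau_t\omega)+C_W\eps.
\end{equation}

\emph{Step 3: the environment.} Let $\Omega_\delta$ be the set on
which
\[
\sup_{t\le L}\Big|\int_0^t(s-\one)\dd u\Big|\le\eps^2L,\qquad
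\int_0^L\phi_W(\tau_t\omega)\dd t\le(\E\phi_W+\eps)L.
\]
As $\delta\to0$ we have $L\to\infty$, so $\beta(\delta)\to0$ by the
ergodic theorem. In a periodic environment both integrals differ from
their means by bounded amounts. In a Markov environment, revealing
one more unit of time changes their conditional expectations by a
bounded amount, because the chain mixes exponentially. Azuma's
inequality and a union bound over integer $t\le L$ then give
$\beta(\delta)\le e^{-c/\delta}$ for small $\delta$. This proves
(iii).

\emph{Step 4: summation.} The expected measure of the irregular times
in $[t_0,L]$ is at most $Le^{-cN}$. By Markov's inequality this
measure is at most $\eps/\delta$, except with probability
$T\eps^{-2}e^{-cN}$. Note that this bound does not involve $\delta$.

In an increment of \eqref{semi}, replace $\ell(t)$ by its average over
$[t,t+W]$. This costs at most $C\delta W$. The irregular times and the
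times before $t_0$ contribute at most $C\eps+C\delta t_0$. At the
remaining times use \eqref{window} and
$|v+\Pi_p\bar\ell-G|\le C\eps$. Together with \eqref{mart} and the
definition of $\Omega_\delta$, this bounds the left side of
\eqref{avg} by
\[
C\,\E\phi_W+C_W\eps+C\delta(W+t_0).
\]
Choosing $W$, $\eps$ and $\delta_0$ in this order makes it at most
$\eta$.
\end{proof}

\subsection{Stationary behavior}
Now give each of the classes $1,\ldots,R$ a \emph{single} unit. The
batch class has $n=N-R$ units and $p=\one/k$, and
$G=\sum_{r=1}^RG_r$. For a smooth function $U$ on $\R^k$, let $\pi_U$
be the probability law on $\Sigma$ with density proportional to $e^U$.
We write $\mathrm{dist}$ for the Wasserstein distance.

\begin{prop}\label{stationary}
There is a constant $C_U$, depending only on $U$ and $k$, such that in
the stationary regime
\[
\limsup_{N\to\infty}\ \limsup_{\delta\to0}\
\mathrm{dist}\big(\mathrm{Law}(Q/N),\pi_U\big)
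\le C_U\|G-\Pi\nabla U\|_{L^{2k}(\Sigma)}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: the limit $\delta\to0$.} Let
$\Lambda=\{b\in\mathbb Z_+^k:\sum b_j=n\}$. For $b\in\Lambda$, freeze
the batch units at $B=b$. The other $R$ units then form a chain as in
Lemma \ref{chain}. In its stationary regime put
\[
d_j(b)=\E[s_jb_j/Q_j],\qquad\theta_r^N(b)=\E[s_0Y_r]\in[0,1].
\]
The balance equations
$N\mu_i\E[s_{j(i)}X_i/Q_{j(i)}]=\lambda_i\theta^N_{r(i)}$ give
\begin{equation}\label{dj}
d_j(b)=1-\frac1N\sum_{r=1}^Ra_{rj}\theta_r^N(b)\qquad\text{if }b_j\ge1.
\end{equation}

Return to the full stationary network, with $N$ fixed. The balance of
batch submissions and completions gives $\E[s_0Y_0]\le kN\delta$.
Hence, with probability tending to one as $\delta\to0$, we have
$B(0)\in\Lambda$ and no batch unit moves during a fixed interval
$[0,W]$.

Take a function $\varphi$ on $\Lambda$. Extend it to $\sum b_j<n$ by
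the recursion $\varphi(b)=k^{-1}\sum_l\varphi(b+e_l)$, where the $e_l$
are the unit vectors. Submissions then contribute nothing to the
drift of $\varphi(B)$, and stationarity gives
\[
\sum_j\E\Big[\frac{s_jB_j}{Q_j}\big(\varphi(B-e_j)-\varphi(B)\big)\Big]=0.
\]
Average this identity over $[0,W]$, and couple the network with the
frozen chain until the first batch transition. Let $\delta\to0$ and
then $W\to\infty$, using Lemma \ref{chain}(iii). It follows that every
limit point of the law of $B$ is invariant for the chain on $\Lambda$
with transitions
\begin{equation}\label{reduced}
b\to b-e_j+e_l\quad\text{at rate }d_j(b)/k.
\end{equation}
This chain is irreducible, so the law of $B$ converges to its
stationary law.

\emph{Step 2: comparison with a reversible chain.} The rates
\[
c(b,b-e_j+e_l)=k^{-1}\exp\{U((b-e_j)/n)-U(b/n)\},\qquad b_j\ge1,
\]
are reversible for $\pi(b)\propto e^{U(b/n)}$. They equal
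$k^{-1}(1-\partial_jU(b/n)/N+O(N^{-2}))$. Write
\[
\sum_r\theta_r^N(b)a_r=\kappa(b)\one+\nabla U(b/n)+\varrho(b),
\qquad\varrho(b)\in V.
\]
Both $\kappa$ and $\varrho$ are bounded uniformly in $N$. Divide all
rates out of $b$ in \eqref{reduced} by $1-\kappa(b)/N$. This changes
the stationary probabilities by factors $1+O(1/N)$. By \eqref{dj}, the
new rates $c'$ satisfy
\[
|c'(b,b')-c(b,b')|\le c(b,b')\frac{E(b)}N,\qquad
E(b)=2|\varrho(b)|+O(1/N).
\]

When $b/n$ stays in a compact subset of $\Sigma^\circ$, the rates of
the frozen chain differ by $O(1/N)$ from those of $R$ independent
units obeying \eqref{tag} with $z=b/n$. By Lemma \ref{chain}(ii),
$\theta_r^N(b)-\theta_r(b/n)\to0$ uniformly there. Since $\varrho$ is
bounded, Riemann sums give
\begin{equation}\label{error}
\limsup_{N\to\infty}\|E\|_{L^{2k}(\pi)}
\le C\|G-\Pi\nabla U\|_{L^{2k}(\Sigma)}.
\end{equation}
Here and below $C$ depends only on $U$ and $k$.

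Let $h\pi$ be the stationary law for $c'$, and put
$\mathcal D=\frac12\sum_{b,b'}\pi(b)c(b,b')(h(b')-h(b))^2$. Testing
stationarity against $h$ itself gives
\[
\mathcal D=\sum_{b,b'}\pi(b)h(b)\big(c'(b,b')-c(b,b')\big)
\big(h(b')-h(b)\big).
\]
Put $\gamma=2k/(k-1)$. The Cauchy--Schwarz and H\"older inequalities
yield
\begin{equation}\label{energy}
N\mathcal D^{1/2}\le C\|Eh\|_{L^2(\pi)}
\le C\|E\|_{L^{2k}(\pi)}\|h\|_{L^\gamma(\pi)}.
\end{equation}

\emph{Step 3: a Sobolev inequality.} We claim that
\begin{equation}\label{sobolev}
\|h-1\|_{L^\gamma(\pi)}\le CN\mathcal D^{1/2}.
\end{equation}
In the coordinates $t_j=b_1+\cdots+b_j$, the set $\Lambda$ consists of
the integer points of $\{0\le t_1\le\cdots\le t_{k-1}\le n\}$. This
region is a union of cells of the standard triangulation, which cuts
each unit cube into $(k-1)!$ simplices. The vertices of a cell are
joined by unit coordinate steps, and each such step is a transition of
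the chain.

Let $\tilde h$ be the piecewise affine interpolation of $h$, rescaled
to $\Sigma$. Since $\pi$ is comparable with the uniform law,
$\|\nabla\tilde h\|_{L^2(\Sigma)}\le CN\mathcal D^{1/2}$. All norms on
the affine functions on a cell are equivalent, so
$\|h-a\|_{L^\gamma(\pi)}\le C\|\tilde h-a\|_{L^\gamma(\Sigma)}$ for
every constant $a$. The Sobolev--Poincar\'e inequality on $\Sigma$
states that
$\inf_a\|\tilde h-a\|_{L^\gamma}\le C\|\nabla\tilde h\|_{L^2}$; it
applies because $1/2-1/\gamma<1/(k-1)$. As $h$ has $\pi$-mean one,
\eqref{sobolev} follows.

By \eqref{energy} and \eqref{sobolev},
$\|h-1\|_\gamma\le C\|E\|_{2k}(1+\|h-1\|_\gamma)$. If
$C\|E\|_{2k}\le1/2$, this implies $\|h-1\|_1\le4C\|E\|_{2k}$.
Otherwise the same bound holds because $\|h-1\|_1\le2$. Finally, the
law of $b/n$ under $\pi$ tends to $\pi_U$, and $|Q/N-B/n|=O(1/N)$. The
proposition now follows from \eqref{error}.
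\end{proof}

\section{Bottleneck analysis in the case of a synchronous
environment}\label{Synchronous}

In a synchronous environment, \eqref{tag} has the constant solution
$x_i=\lambda_iz_{j(i)}y/\mu_i$. Therefore
\[
\theta_r(z)=\frac1{1+a_r\cdot z},\qquad
\sum_rG_r=\Pi\nabla\sum_r\log(1+a_r\cdot z).
\]
The field is the gradient of a concave function, in agreement with
\cite{ADW}. There is a corresponding restriction on the stationary
laws of all networks, nearly balanced or not. It is a consequence of
the integral representation of McKenna and Mitra \cite{MM}.

\begin{prop}\label{logconcave}
In a synchronous environment, take any sequence of networks with
$N\to\infty$. Every weak limit of the stationary law of $Q/N$ is
log-concave. In particular, its support is convex.
\end{prop}

\begin{proof}
At every time, the rates \eqref{rates} satisfy detailed balance for
the law proportional to
\[
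\prod_r\frac1{Y_r!}\ \prod_{j=1}^kQ_j!\ \prod_i\frac1{X_i!}
\Big(\frac{\lambda_i}{N\mu_i}\Big)^{X_i}.
\]
This is therefore the stationary law. Given $X$, let
$\Gamma_1,\ldots,\Gamma_k$ be independent gamma variables with shapes
$Q_j+1$ and unit scale. By the multinomial theorem, $\Gamma$ has
density proportional to
\[
e^{-(t_1+\cdots+t_k)}\prod_r(1+a_r\cdot t/N)^{N_r},\qquad t\in\R_+^k,
\]
which is log-concave. Also $\E(\Gamma_j-Q_j)^2\le N+2$, so $\Gamma/N$
and $Q/N$ have the same weak limits. A law with a log-concave density
is log-concave, and weak limits of log-concave laws are log-concave
\cite{Borell}.
\end{proof}

The proposition applies in particular to a network whose speeds are
frozen, or replaced by their means.

\section{The main theorems on queue-length processes in a
non-synchronous environment}\label{Main}

\begin{thm}\label{thmA}
Fix $k\ge2$ and an environment.

\emph{(i)} If the environment is synchronous, then every weak limit of
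stationary laws of $Q/N$, along any sequence of networks with
$N\to\infty$, is log-concave.

\emph{(ii)} Otherwise, for every probability law on $\Sigma$ there is
a sequence of networks with $N\to\infty$ whose stationary laws of
$Q/N$ converge weakly to that law.

If $s_1=\cdots=s_k=1$ and $s_0$ is not constant, all classes in
\emph{(ii)} can be taken exponential.
\end{thm}

\begin{thm}\label{thmB}
Fix $k\ge2$ and a non-synchronous environment. Let $F:\Sigma\to V$ be
Lipschitz, and let $\Phi_t$ be the flow of $\dot z=F(z)$. Let
$T,\eta>0$, and let $K$ be a compact set whose trajectories stay in
$\Sigma^\circ$ during $[0,T]$.

Then there are classes $1,\ldots,R$ and positive constants
$\eps,c,\delta_0,N_*,t_0$ with the following property. For all
$\delta\le\delta_0$ and $N\ge N_*$, the network \eqref{slow} with
$v=0$, started from any state with $\widehat Q(0)\in K$, satisfies
\[
\PP\Big\{\sup_{t\le T}\Big|\widehat Q\Big(\frac t{\eps\delta}\Big)
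-\Phi_t(\widehat Q(0))\Big|>\eta\Big\}\le e^{-cN}+\beta(\delta),
\]
and $\PP\{Q_0(t)>\eta N\}\le e^{-cN}$ for $t\ge t_0$. Here
$\beta(\delta)\to0$ as $\delta\to0$. Moreover, $\beta(\delta)=0$ for a
periodic environment and $\beta(\delta)\le e^{-c/\delta}$ for a Markov
environment.

If $s_1=\cdots=s_k=1$, all classes can be taken exponential.
\end{thm}

In view of Section \ref{Queue}, we have to show that sums of fields
of classes are dense. As in Cybenko's theorem on neural networks
\cite{Cybenko}, we argue by duality. The responses depend on the
environment in a way that we do not control, so we use a uniqueness
lemma that needs only their behavior at infinity.

\subsection{A uniqueness lemma}

\begin{lem}\label{unique}
Let $\chi$ be a bounded Borel function on $\R^n$ such that
$\chi(L\xi)\to\chi_\infty(\xi)$ as $L\to\infty$ for almost all $\xi$.
Assume that the distribution $\partial_1\cdots\partial_n\chi_\infty$
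is a nonzero multiple of the Dirac mass at the origin. Let $\sigma$ be
a signed measure with $\int e^{a|\zeta|}\,|\sigma|(\mathrm d\zeta)<\infty$
for some $a>0$. If $\int\chi(\xi+\zeta)\,\sigma(\mathrm d\zeta)=0$ for
all $\xi$, then $\sigma=0$.
\end{lem}

\begin{proof}
Suppose that $\sigma\ne0$. Its Fourier transform is analytic, so it
has a nonzero moment. Let $d$ be the least degree of such a moment.
Then the polynomial
\[
P(x)=\frac{(-1)^d}{d!}\int(\zeta\cdot x)^d\,\sigma(\mathrm d\zeta)
\]
is not zero. For a smooth compactly supported $\varphi$, the
hypothesis and a change of variables give
\[
\int\chi(L\xi)\Big[L^d\int\varphi(\xi-\zeta/L)\,
\sigma(\mathrm d\zeta)\Big]\dd\xi=0.
\]
The Taylor expansion of $\varphi(\cdot-\zeta/L)$ to order $d$ has a
remainder of $L^1$-norm at most $C|\zeta/L|^{d+1}$. The terms of order
less than $d$ vanish after integration against $\sigma$. So the
bracket converges in $L^1$ to $P(\partial)\varphi$, and
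$\int\chi_\infty P(\partial)\varphi\dd\xi=0$. Taking
$\varphi=\partial_1\cdots\partial_n\psi$, we get
$(P(\partial)\psi)(0)=0$ for every test function $\psi$. This
contradicts $P\ne0$.
\end{proof}

\subsection{Classes with short and long requests}
For $u=(u_0,\ldots,u_k)\in(0,\infty)^{k+1}$ put
\[
H(u)=\Big(\E\Big[\Big(\sum_{l=0}^k\frac{u_l}{s_l}\Big)^{-1}\Big]\Big)^{-1},
\qquad\Delta(u)=H(u)-\sum_{l=0}^ku_l.
\]
Both functions are homogeneous of degree one. The function $\Delta$ is
the gap described in Section \ref{Motivation}.

\begin{lem}\label{twosizes}
Let $u_0>0$ and $\alpha_1,\ldots,\alpha_k\in(0,1)$. There is a
sequence of balanced classes whose responses converge, at every
$z\in\Sigma^\circ$, to
\[
\frac{u_0}{1+u_0+\Delta(u_0,\alpha_1z_1,\ldots,\alpha_kz_k)}.
\]
\end{lem}

\begin{proof}
At station $j$ take a short type and a long type, with parameters
$(\lambda,\mu)$ equal to
\[
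\Big(\frac{\nu\alpha_j}{u_0},\ \nu\Big)\qquad\text{and}\qquad
\Big(\frac{1-\alpha_j}{\nu u_0},\ \frac1\nu\Big).
\]
The load vector is $\one/u_0$. Let $x_j$ and $w_j$ be the
corresponding coordinates of the stationary solution of \eqref{tag},
and put $f=s_0y/u_0$. The response is $u_0\E f$, and
\[
\dot x_j=\nu\Big(\alpha_jf-\frac{s_jx_j}{z_j}\Big),\qquad
\dot w_j=\frac1\nu\Big((1-\alpha_j)f-\frac{s_jw_j}{z_j}\Big).
\]
Fix $z$. The values at time zero are bounded functions of $\omega$.
Take any weak limit point in $L^2(\PP)$ as $\nu\to\infty$, and denote
it by the same letters.

The first equation gives
$\int_0^t(\alpha_jf-s_jx_j/z_j)\circ\tau_{t'}\dd t'=0$ for each $t$.
Divide by $t$ and let $t\to0$, using the strong continuity of the
shifts. We get $x_j=u_jf/s_j$, where $u_j=\alpha_jz_j$. The second
equation shows that the limit $w_j$ is shift invariant, hence
constant. Taking expectations in that equation before passing to the
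limit gives $w_j=(z_j-u_j)\E f$.

Since $y=u_0f/s_0$ and the total mass is one,
\[
f\sum_{l=0}^k\frac{u_l}{s_l}=1-\Big(1-\sum_{j=1}^ku_j\Big)\E f.
\]
The right side is constant, so it equals $H(u)\E f$. Hence
$\E f=1/(1+u_0+\Delta(u))$ for every limit point.
\end{proof}

Partition $\{0,\ldots,k\}$ into groups $J_1,\ldots,J_m$, two stations
being in the same group if their speeds coincide almost surely. The
environment is non-synchronous exactly when $m\ge2$.

\begin{lem}\label{gap}
Let $m\ge2$. Then $\Delta(u)$ lies between two positive constant
multiples of the second largest of the $m$ numbers
$\sum_{l\in J_a}u_l$.
\end{lem}

\begin{proof}
By homogeneity we may assume $\sum u_l=1$. Put
$g=(\sum u_l/s_l)^{-1}\in[s_*,s^*]$. Then
\[
\sum_lu_ls_l-g=g\sum_{l<l'}u_lu_{l'}\frac{(s_l-s_{l'})^2}{s_ls_{l'}}.
\]
The expectation of the left side is $1-1/H=\Delta/H$, and $H$ is
bounded above and away from zero. The expectation of the right side is
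comparable with the sum of $u_lu_{l'}$ over pairs from different
groups. This sum is comparable with the product of the two largest
group totals, and the largest total lies in $[1/m,1]$.
\end{proof}

\subsection{Density of the fields}

\begin{prop}\label{dense}
Let the environment be non-synchronous. Finite sums $G_1+\cdots+G_R$
of fields of classes are dense in $C(K;V)$ for every compact
$K\subset\Sigma^\circ$, and in $L^{2k}(\Sigma;V)$. The responses of
balanced classes span dense subspaces of $C(K)$ and $L^{2k}(\Sigma)$.
If $s_1=\cdots=s_k=1$, exponential classes suffice in both statements.
\end{prop}

\begin{proof}
\emph{Step 1: reduction to balanced classes.} Take a balanced class
with load vector $a\one$ and response $\theta$, and let $w\in V$. For a
large integer $n$, multiply each $\lambda_i$ by $1+w_{j(i)}/(na)$. The
load vector becomes $a\one+w/n$. So $n$ copies of the new class have
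total field $\theta^{(n)}w$, where $\theta^{(n)}\to\theta$ boundedly
and uniformly on compact subsets of $\Sigma^\circ$. The closure of the
sums of fields therefore contains all finite sums of functions
$\theta w$. Since $w\in V$ is arbitrary, the first statement follows
from the second.

By the Hahn--Banach theorem, it remains to show that $\sigma=0$
whenever $\sigma$ annihilates the responses of all balanced classes.
Here $\sigma$ is a finite signed measure on $\Sigma^\circ$ that either
is supported on $K$ or has a density in the dual of $L^{2k}$. In both
cases
\begin{equation}\label{moment}
\int\max_jz_j^{-1/(4k)}\,|\sigma|(\mathrm dz)<\infty,
\end{equation}
in the second by H\"older's inequality.

\emph{Step 2: general environments.} Fix $\xi\in\R^{k+1}$ and put
\[
D(z)=\Delta(e^{\xi_0},e^{\xi_1}z_1,\ldots,e^{\xi_k}z_k).
\]
This function is bounded. Apply Lemma \ref{twosizes} with
$u_0=\rho e^{\xi_0}$ and $\alpha_j=\rho e^{\xi_j}$. By dominated
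convergence and homogeneity, $\sigma$ annihilates
$1/(1+\rho(e^{\xi_0}+D))$ for all small $\rho>0$. Expanding in $\rho$,
we see that it annihilates all polynomials in $D$. Hence the image of
$\sigma$ under $D$ is zero, and in particular $\sigma\{D\le1\}=0$.

Let $\tilde\sigma$ be the image of $\sigma$ under the injective map
$z\mapsto(0,\log z_1,\ldots,\log z_k)$, and let
$\chi(\xi)=\I\{\Delta(e^{\xi_0},\ldots,e^{\xi_k})\le1\}$. We have shown
that $\int\chi(\xi+\zeta)\,\tilde\sigma(\mathrm d\zeta)=0$ for all
$\xi$. By \eqref{moment}, $\tilde\sigma$ has an exponential moment.

Suppose that $\xi$ has no zero coordinate. By Lemma \ref{gap},
$\chi(L\xi)\to1$ if at most one group contains a positive coordinate,
and $\chi(L\xi)\to0$ otherwise. Thus
\[
\chi_\infty(\xi)=\sum_{a=1}^m\prod_{l\notin J_a}\I\{\xi_l<0\}
-(m-1)\prod_{l=0}^k\I\{\xi_l<0\}.
\]
Each term of the sum omits a variable and is annihilated by
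$\partial_0\cdots\partial_k$. The last term gives $\pm(m-1)$ times the
Dirac mass. Since $m\ge2$, Lemma \ref{unique} gives $\sigma=0$.

\emph{Step 3: exponential classes.} Let $s_1=\cdots=s_k=1$, so that
$s_0$ is not constant. Now assume only that $\sigma$ annihilates the
responses of the balanced exponential classes. These have parameters
$(\lambda,\mu)=(\kappa\nu_j,\nu_j)$ at station $j$.

On $L^2(\PP)$, let $S$ be multiplication by $s_0$, and put
\[
A_bf=\int_0^\infty be^{-bt}f\circ\tau_{-t}\dd t,\qquad
D_bf=A_bf-\E f.
\]
Each $A_b$ is a contraction. As $b\to0$ we have $D_b\to0$ strongly, by
the mean ergodic theorem. As $b\to\infty$ we have $D_b\to D_\infty$
strongly, where $D_\infty f=f-\E f$.

The stationary solution of \eqref{tag} satisfies
$x_j=\kappa z_jA_{\nu_j/z_j}Sy$. Hence $y=1-\kappa ASy$, where
$A=\E+\sum_jz_jD_{\nu_j/z_j}$ is a contraction. For $\kappa<1/s^*$,
\[
\theta(z)=\sum_{n\ge0}(-\kappa)^n\langle s_0,(AS)^n1\rangle.
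\]
So $\sigma$ annihilates $\langle s_0,(AS)^k1\rangle$ for all positive
$\nu_1,\ldots,\nu_k$. Letting $\nu_j\to0$ deletes the $j$th term from
the sum defining $A$. Inclusion and exclusion over the sets of deleted
terms leaves the products in which each of the $k$ terms occurs exactly
once. Therefore $\sigma$ annihilates
$z_1\cdots z_k\Psi(\nu_1/z_1,\ldots,\nu_k/z_k)$, where
\[
\Psi(b)=\sum_{(j_1,\ldots,j_k)}
\langle s_0,D_{b_{j_1}}SD_{b_{j_2}}\cdots SD_{b_{j_k}}s_0\rangle
\]
and the sum is over all orderings of $1,\ldots,k$.

The function $\chi(\xi)=\Psi(e^{\xi_1},\ldots,e^{\xi_k})$ is bounded.
For almost all $\xi$, $\chi(L\xi)$ tends to the indicator of the
positive orthant multiplied by
\[
k!\,\langle D_\infty s_0,(D_\infty SD_\infty)^{k-1}D_\infty s_0\rangle
\ge k!\,s_*^{k-1}\,\mathrm{Var}(s_0)>0.
\]
Apply Lemma \ref{unique} to the image of
$z_1\cdots z_k\,\sigma(\mathrm dz)$ under
$z\mapsto(-\log z_1,\ldots,-\log z_k)$. Again $\sigma=0$.
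\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thmA}]
Part (i) is Proposition \ref{logconcave}. For (ii), the laws $\pi_U$
with smooth $U$ are weakly dense among the probability laws on
$\Sigma$. Given $U$ and $\eta>0$, Proposition \ref{dense} supplies
classes with $C_U\|G-\Pi\nabla U\|_{L^{2k}}<\eta$. By Proposition
\ref{stationary}, for every large $N$ and every sufficiently small
$\delta$, depending on $N$, the stationary law of $Q/N$ is within
$\eta$ of $\pi_U$. A diagonal choice proves (ii). The batch class is
exponential, so the last assertion follows from that of Proposition
\ref{dense}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $K'$ be the closed $\eta$-neighborhood in $\Sigma$ of
$\bigcup_{t\le T}\Phi_t(K)$. Decreasing $\eta$, we may assume
$K'\subset\Sigma^\circ$. Choose $\eta'>0$ with
$\eta'(1+T)e^{T\,\mathrm{Lip}F}<\eta$. By Proposition \ref{dense}
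there are classes with $|G-F|\le\eta'$ on $K'$, and they can be taken
exponential if the client speeds are constant.

Apply Proposition \ref{transient} with $K'$, $T$ and $\eta'$. On the
event \eqref{avg}, Gronwall's inequality gives
$|q(t)-\Phi_t(q(0))|<\eta$ for $t\le T$, up to and including the first
exit time of $q$ from $K'$. Hence no exit occurs by time $T$. The
remaining assertions are parts (ii) and (iii) of that proposition.
\end{proof}

\section{Application: long-lived regimes of large client/server
networks}\label{Application}

Theorem \ref{thmB} is uniform in the initial state, including the
distribution of each class over the stations. It can therefore be
iterated.

\begin{cor}\label{long}
In Theorem \ref{thmB}, assume that the closed $\eta$-neighborhood of
$\Phi_T(K)$ in $\Sigma$ is contained in $K$. Then, for every $n$, with
probability at least $1-n(e^{-cN}+\beta(\delta))$,
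\[
q(lT)\in K,\qquad\sup_{t\le T}|q(lT+t)-\Phi_t(q(lT))|\le\eta
\qquad(l=0,\ldots,n-1).
\]
\end{cor}

\begin{proof}
By stationarity, the paths $\tau_{lT/(\eps\delta)}\omega$, $l<n$, all
belong to $\Omega_\delta$ except with probability $n\beta(\delta)$. For
such $\omega$, the proof of Theorem \ref{thmB} bounds the conditional
probability of failure on each interval by $e^{-cN}$, provided that the
interval starts in $K$. Success on one interval puts the starting
point of the next in $K$.
\end{proof}

In a periodic environment we can take $n=\lfloor e^{cN/2}\rfloor$,
keeping the classes, $\eps$ and $\delta$ fixed as $N\to\infty$. In a
Markov environment the same $n$ is allowed if $\delta=1/N$. By the
choice of $F$, each of the following can then be made to persist for a
time exponential in $N$, in any non-synchronous environment of these
two kinds.

\smallskip
$\bullet$ For $k\ge2$, the network has any prescribed finite number of
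regimes, near prescribed points of $\Sigma^\circ$, and stays in the one
in which it starts. Take $F$ with stable zeros at these points.

\smallskip
$\bullet$ For $k\ge3$, the client stations take turns in holding almost
all of the units. Take $F$ with a stable cycle passing near every
vertex of $\Sigma$. One turn lasts a time of order $1/(\eps\delta)$,
which can be made arbitrarily long compared with the time scale of the
environment.

\smallskip
$\bullet$ For $k\ge4$, the queue-lengths follow, in the sense of
Corollary \ref{long}, a prescribed chaotic attractor of a smooth flow
in $\Sigma^\circ$.

\section{Example with two classes and two client
stations}\label{Example}

Dependence on the initial condition does not require many classes.

\begin{prop}
Let $k=2$, let the environment be non-synchronous, and let
$0<\alpha<1/2$. There are a class, a vector $v$ and constants
$\eps,c>0$ such that the network \eqref{slow} with $R=1$ has the
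following property for all small $\delta$ and large $N$. For each
$j\in\{1,2\}$, each initial state with
$\widehat Q_j(0)\ge1-\alpha/2$, and each integer $n$,
\[
\PP\{q_j(t)\ge1-\alpha\text{ for all }t\le n\}
\ge1-n(e^{-cN}+\beta(\delta)),
\]
where $\beta$ is as in Proposition \ref{transient}.
\end{prop}

\begin{proof}
Identify points of $\Sigma$ and vectors of $V$ with their first
coordinates. Put $z^-=3\alpha/4$ and $z^+=1-z^-$. By Proposition
\ref{dense}, some balanced class has $\theta(z^+)\ne\theta(z^-)$.
Unbalance it slightly, in the direction that makes
$G_1(z^+)>G_1(z^-)$. Choose $v$ so that $G(z^+)>0>G(z^-)$. There are
closed intervals $I^-\subset(\alpha/2,\alpha)$ and
$I^+\subset(1-\alpha,1-\alpha/2)$ of a common length $h>0$, and a
number $g>0$, such that $\pm G\ge g$ on $I^\pm$.

Apply Proposition \ref{transient} with $K=I^-\cup I^+$, $T=1$ and
$\eta=\min(g,h/4)$. With the stated probability, \eqref{avg} holds on
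each of the $n$ unit intervals. Suppose that $q$ crosses $I^+$
downwards. Then there is an interval $[t_1,t_2)$ spent in $I^+$ with
$q(t_2)-q(t_1)\le-h+1/N$. It meets at most $t_2-t_1+2$ unit intervals,
so
\[
q(t_2)-q(t_1)\ge g(t_2-t_1)-\eta(t_2-t_1+2)\ge-h/2.
\]
This is impossible for $N>2/h$. In the same way, $q$ cannot cross $I^-$
upwards.
\end{proof}

For instance, let the client speeds be constant, let the speed of the
server alternate between $0.99$ and $1.01$ at unit intervals, and take
$\alpha=0.01$. We obtain a network with two exponential classes whose
parameters do not depend on $N$. If all units start at the same client
station $j$, whichever it is, then $\widehat Q_j\ge0.99$ for a time
exponential in $N$, with probability tending to one.

\section{Concluding remarks}\label{Conclusion}

The convexity on which the bottleneck analysis of product-form
client/server networks rests survives exactly in those environments
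that are changes of the clock. In any other environment with speeds
bounded above and away from zero, no restriction on the limiting
stationary law on $\Sigma$ is valid for all multiclass networks.

The networks that we construct are nearly balanced and have widely
separated request sizes. The proof gives no bound on the number of
classes needed for a given accuracy. In Theorem \ref{thmA} the
parameters depend on $N$. In a Markov environment with fixed $\delta$,
the lifetimes guaranteed in Sections \ref{Application} and
\ref{Example} are exponential in $\min(N,1/\delta)$ only. We have not
treated complete breakdowns, in which a speed vanishes, or client
stations that serve in order of arrival.

\begin{thebibliography}{99}

\bibitem{A2000}\textsc{Abramov, V.M.} (2000). A large closed queueing
network with autonomous service and bottleneck. \emph{Queueing
Systems}, 35, 23--54.

\bibitem{A2004}\textsc{Abramov, V.M.} (2004). A large closed queueing
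network containing two types of node and multiple customer classes:
One bottleneck station. \emph{Queueing Systems}, 48, 45--73.

\bibitem{A2006}\textsc{Abramov, V.M.} (2006). Large closed queueing
networks in semi-Markov environment and their application.
arXiv:math/0612224.

\bibitem{ADW}\textsc{Anselmi, J., D'Auria, B. and Walton, N.} (2013).
Closed queueing networks under congestion: Nonbottleneck independence
and bottleneck convergence. \emph{Mathematics of Operations Research},
38, 469--491.

\bibitem{AFRT}\textsc{Antunes, N., Fricker, C., Robert, P. and Tibi,
D.} (2008). Stochastic networks with multiple stable points.
\emph{Annals of Probability}, 36, 255--278.

\bibitem{BCMP}\textsc{Baskett, F., Chandy, K.M., Muntz, R.R. and
Palacios, F.G.} (1975). Open, closed, and mixed networks of queues
with different classes of customers. \emph{Journal of the ACM}, 22,
248--260.

\bibitem{BBK}\textsc{Berger, A., Bregman, L. and Kogan, Ya.} (1999).
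Bottleneck analysis in multiclass closed queueing networks and its
application. \emph{Queueing Systems}, 31, 217--237.

\bibitem{Borell}\textsc{Borell, C.} (1974). Convex measures on locally
convex spaces. \emph{Arkiv f\"or Matematik}, 12, 239--252.

\bibitem{COAW}\textsc{Cappelletti, D., Ortiz-Mu\~noz, A., Anderson,
D.F. and Winfree, E.} (2018). Stochastic chemical reaction networks
for robustly approximating arbitrary probability distributions.
arXiv:1810.02854.

\bibitem{Cybenko}\textsc{Cybenko, G.} (1989). Approximation by
superpositions of a sigmoidal function. \emph{Mathematics of Control,
Signals and Systems}, 2, 303--314.

\bibitem{DQOP}\textsc{Dack, A., Qureshi, B., Ouldridge, T.E. and
Plesa, T.} (2024). Recurrent neural chemical reaction networks that
approximate arbitrary dynamics. arXiv:2406.03456.

\bibitem{DPR}\textsc{Delcoigne, F., Prouti\`ere, A. and R\'egni\'e,
G.} (2004). Modeling integration of streaming and data traffic.
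\emph{Performance Evaluation}, 55, 185--209.

\bibitem{KL}\textsc{Kogan, Ya. and Liptser, R.Sh.} (1993). Limit
non-stationary behavior of large closed queueing networks with
bottlenecks. \emph{Queueing Systems}, 14, 33--55.

\bibitem{KDO}\textsc{Krenzler, R., Daduna, H. and Otten, S.} (2014).
Randomization for Markov chains with applications to networks in a
random environment. arXiv:1407.8378.

\bibitem{MM}\textsc{McKenna, J. and Mitra, D.} (1982). Integral
representations and asymptotic expansions for closed Markovian
queueing networks: Normal usage. \emph{Bell System Technical Journal},
61, 661--683.

\bibitem{Pittel}\textsc{Pittel, B.} (1979). Closed exponential
networks of queues with saturation: The Jackson-type stationary
distribution and its asymptotic analysis. \emph{Mathematics of
Operations Research}, 4, 357--378.

\bibitem{RSJ}\textsc{Raz, O., Suba\c{s}\i, Y. and Jarzynski, C.}
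(2015). Mimicking nonequilibrium steady states with stochastic pumps.
arXiv:1509.06323.

\bibitem{RSV}\textsc{Rybko, A., Shlosman, S. and Vladimirov, A.}
(2007). Spontaneous resonances and the coherent states of the queuing
networks. arXiv:0708.3073.

\bibitem{Smale}\textsc{Smale, S.} (1976). On the differential
equations of species in competition. \emph{Journal of Mathematical
Biology}, 3, 5--7.

\bibitem{TWLC}\textsc{Tang, A., Wang, J., Low, S.H. and Chiang, M.}
(2007). Equilibrium of heterogeneous congestion control: Existence and
uniqueness. \emph{IEEE/ACM Transactions on Networking}, 15, 824--837.

\end{thebibliography}
\end{document}
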